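# Depth instead of hyperpriors: a Student's t-process from a Gaussian ReLU network

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-width Bayesian neural networks are often linked to Student's t-processes, but the known constructions insert an inverse-gamma hyperprior by hand. We ask whether Gaussian priors alone can produce such a process in a nonlinear network, and we prove that they can.

Consider a ReLU network of width $N$ at He initialization, with the input fed to every layer and depth at least $N\log^2N$. Let the readout precision be $N^\kappa$, for any $1/3<\kappa<1$. Given $P$ examples, and with a slowly vanishing temperature, the posterior converges to a full-rank Student's t-process with exactly $P+8$ degrees of freedom. Its kernel is that of a fractional Brownian field of Hurst index $2/3$, conditioned on the data. The limit depends neither on $\kappa$ nor, for leaky ReLUs, on the slopes.

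## 1 Introduction

### 1.1 Motivation

Ariosto's thesis [Ari25], following [PAP+23], describes the outputs of a one-hidden-layer network of width $N$ by the characteristic function

$$\Xi(\bar s)=\Big(1+\frac{\bar s^\top K\bar s}{\lambda N}\Big)^{-N/2}.$$

This has the shape of a Student density. The thesis therefore speaks of *neural network Student's t-processes*, and leaves open when they occur. Let us recall what such a process is [SWG14].

**Definition 1.1.** The Student's t-process $\mathcal{TP}(\nu,m,K)$ is the law of $m+G/\sqrt{\chi^2_\nu}$, where $G\sim\mathcal{GP}(0,K)$ and $\chi^2_\nu$ is an independent chi-square variable.

In $\Xi$, the Student shape belongs to the Fourier variable. The outputs themselves are a Gaussian vector *multiplied* by $\sqrt{\chi^2_N/N}$, whereas a t-process requires a division. In fact, every finite ReLU network with Gaussian priors has finite moments of all orders. This suggests our question:

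*Can a nonlinear network with ordinary Gaussian priors converge to a true Student's t-process? If so, what fixes the kernel and the degrees of freedom?*

### 1.2 Organization and main results

**Section 2** reviews earlier work and defines the model.

**Section 3** studies the norm of the last hidden layer. Its square has a power-law tail, which we control uniformly in the width.

**Section 4** studies the angles between representations. They become proportional to $|x-x'|^{2/3}$, even on the rare events that dominate the posterior.

**Section 5** combines these facts. It reduces the partition function to an average over one order parameter and proves the main result, Theorem 5.2.

Proofs are given in the blocks marked *Details*.

## 2 Student's t-processes & deep networks

### 2.1 What is known

Student's t-processes have been obtained from wide networks by placing an inverse-gamma hyperprior on the readout variance [LYYL22, CFT25]. Similarly, kriging with a scale-free prior on the amplitude has Student predictions [HS93]. In these works the heavy tail is an assumption.

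For bias-free networks with depth proportional to width, norms become log-normal [HN20]. Descriptions for several inputs are available for linear networks [HZ23, BLR24], and for activations that approach the identity as the network grows [LNR22, HZ24]. Here the nonlinearity stays fixed.

Feeding the input to all layers, so that it survives at large depth, is an idea of Neal [Nea96]. He also obtained fractional Brownian priors, using non-Gaussian weights. The infinite-width kernels of input-connected networks were studied in [DRAG14, FK23], and the first of these works observed that the limit kernel can be rough.

Our scalar mechanism is classical. Random affine recursions have power-law tails [Kes73], and their diffusion limit has an inverse-gamma law [Duf90]. A matrix version appears in [GBL21], and heavy tails in noisy deep networks were noted in [GH21]. The cubic term in the ReLU angle map is also known [CS09, HDR19].

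To our knowledge, the finite-width angle law of Theorem 4.1 and the posterior limits of Theorem 5.2 are new.

### 2.2 Setting

Inputs are unit vectors $x\in\mathbb R^D$. Biases can be included as a constant input coordinate. The network is

$$a_0=0,\qquad a_\ell(x)=\frac1{\sqrt N}\,\sigma\big(\sqrt g\,W^\ell a_{\ell-1}(x)+U^\ell x\big),\qquad f(x)=v\cdot a_L(x).\tag{1}$$

The entries of $W^\ell\in\mathbb R^{N\times N}$ and $U^\ell\in\mathbb R^{N\times D}$ are independent standard Gaussians. Independently, $v\sim\mathcal N(0,\mathbf 1/\lambda_L)$. The standard scaling has $\lambda_L$ of order one, and the mean-field scaling has $\lambda_L$ of order $N$.

We take

$$\sigma(z)=c_1z+c_2|z|,\qquad c_1^2+c_2^2=1,\qquad c_1c_2\neq0,\qquad g=1-\frac\gamma N,$$

with $\gamma$ fixed. Three constants will appear:

$$s^2=2+12c_1^2c_2^2,\qquad b=\frac{4c_2^2}{3\pi},\qquad \nu=2+\frac{4\gamma}{s^2}.$$

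We assume $\nu>0$. He initialization [HZRS15] is the case $\gamma=0$, so $\nu=2$. The ReLU is $c_1=c_2=1/\sqrt2$, for which $s^2=5$ and $b=2/(3\pi)$.

The training set is fixed. It consists of $P\ge2$ distinct inputs $x^\mu$, with labels $y^\mu$ that are not all equal. The posterior at inverse temperature $\beta$ is the prior reweighted by

$$\Lambda(f)=\prod_{\mu=1}^P\sqrt{\frac\beta{2\pi}}\;e^{-\frac\beta2(y^\mu-f(x^\mu))^2}.$$

All limits are for $N\to\infty$. The temperature vanishes slowly:

$$\beta/\log N\to\infty,\qquad \beta=N^{o(1)}.\tag{2}$$

For example, one may take $\beta=\log^2N$.

The positive constants $c,C$ do not depend on $N$ or $L$. An event is *negligible* if its probability is $O(N^{-k})$ for every $k$.

We use Bernstein's inequality in the following form [Ver18]. If $\bar X$ is the average of $N$ independent centered variables with bounded sub-exponential norms, then

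$$\mathbb E e^{\theta\bar X}\le e^{C\theta^2/N}\quad(|\theta|\le cN),\qquad \mathbb P(|\bar X|>t)\le2e^{-cNt^2}\quad(0<t\le1).\tag{3}$$

## 3 The norm of the last layer

### 3.1 A random affine recursion

Fix an input, and put $q_\ell=|a_\ell|^2$ and $z_\ell=(\sqrt g\,a_\ell,x)$. Given the earlier layers, the preactivations of layer $\ell$ are $|z_{\ell-1}|\xi_i$, with $\xi_i$ independent standard Gaussians. Since $\sigma$ is positively homogeneous,

$$q_\ell=A_\ell\,(g\,q_{\ell-1}+1),\qquad A_\ell=\frac1N\sum_{i=1}^N\sigma(\xi_i)^2.\tag{4}$$

The $A_\ell$ are i.i.d., with mean $1$ and variance $s^2/N$. Unrolling the recursion gives

$$q_L=\frac1g\sum_{k=1}^L\Pi_k,\qquad \Pi_k=\prod_{\ell=L-k+1}^{L}gA_\ell.\tag{5}$$

Extend the i.i.d. sequence to $\ell\le0$, and let $q_\infty$ be the same sum over all $k\ge1$. Its law is stationary for (4). Fix an exponent $0<p<\min(1,\nu/2)$.

**Lemma 3.1.** For large $N$ and all integers $T\ge0$,

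$$\mathbb E\Big(\frac1N\sum_{k>TN}\Pi_k\Big)^p\le Ce^{-cT}.\tag{6}$$

If $L/N\to\tau\in(0,\infty]$, then $q_L/N$ converges in law to

$$Q_\tau=\int_0^\tau e^{sB_t-(\gamma+s^2/2)t}\,dt,$$

where $B$ is a standard Brownian motion. Moreover, $Q_\infty$ has the law of $4/(s^2\chi^2_\nu)$.

**Details: proof of Lemma 3.1.** By (3), $A\in[1/2,2]$ except with probability $2e^{-cN}$. Also, $\mathbb E|A-1|^3=O(N^{-3/2})$. A Taylor expansion therefore gives

$$\mathbb E(gA)^p=1-\frac{ps^2}{2N}\Big(\frac\nu2-p\Big)+o(1/N),$$

so $\mathbb E\,\Pi_k^p\le e^{-ck/N}$.

The average of $\Pi_k$ over $jN<k\le(j+1)N$ is $\Pi_{jN}$ times an independent variable of bounded mean. Its $p$-th moment is thus at most $Ce^{-cj}$. Subadditivity of $t\mapsto t^p$ proves (6).

Next, clip $A$ to $[1/2,2]$. Over $O(N)$ layers this changes nothing, outside a negligible event. After clipping, $\log(gA)$ has mean $-(\gamma+s^2/2+o(1))/N$, variance $(s^2+o(1))/N$, and third absolute moment $O(N^{-3/2})$.

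By Donsker's theorem for triangular arrays, $\log\Pi_{\lfloor tN\rfloor}$ converges in law to $sB_t-(\gamma+s^2/2)t$, uniformly on compact intervals. This settles finite $\tau$, and (6) extends the result to $\tau=\infty$.

Dufresne's identity [Duf90] states that $\int_0^\infty e^{2B_t-\nu t}dt$ has the law of $1/\chi_\nu^2$ for $\nu>0$. Rescaling time gives the last claim. ∎

Hence, when $L\gg N$, the prior at a single input is already of Student type:

$$\sqrt{\lambda_L/N}\,f(x)\longrightarrow\frac{2}{s\sqrt\nu}\,t_\nu.$$

The same holds for a plain fully connected network with standard Gaussian biases and no input connections. It obeys (4) with a fixed $q_0\geq 0$, which only adds the term $q_0\Pi_L$, bounded in probability.

### 3.2 The tail, uniformly in the width

The posterior will be dominated by values of $q_L$ far above $N$. Convergence in law gives no information there, and Kesten's theorem concerns a fixed width. We need the following uniform version.

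**Lemma 3.2.** Let $u=u_N$ satisfy $u/N\to\infty$ and $u\le N^3$. Put $\pi_N=\mathbb P(q_\infty>u)$. Then $\pi_N\ge N^{-C}$, and

$$\frac{\mathbb P(q_\infty>tu)}{\pi_N}\to t^{-\nu/2}\quad(t>0),\qquad \frac{\mathbb P(q_\infty>tu)}{\pi_N}\le Ct^{-C}\quad(0<t\le1).\tag{7}$$

If $L\ge N\log^2N$, then (7) also holds with $q_L$ in the numerators.

**Details: proof of Lemma 3.2.** We have $q_\infty\ge\Pi_N\tilde q$, where $\tilde q$ is a copy of $q_\infty$ independent of $\Pi_N$. The central limit theorem gives $\mathbb P(\Pi_N>2)\ge c$. Thus

$$\mathbb P(q_\infty>2t)\ge c\,\mathbb P(q_\infty>t)\qquad\text{for all }t>0.$$

Iterating proves the upper bound in (7). Starting from $\mathbb P(q_\infty>1/2)\ge1/2$, it also proves $\pi_N\ge N^{-C}$.

Let $m_N$ be the law of $q_\infty/u$, divided by $\pi_N$. Take a smooth function $H$ that vanishes on $[0,4t_0]$ and satisfies $|t^jH^{(j)}(t)|\le Ct^p$ for $0\le j\le3$. Uniformly in $t$,

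$$N\,\mathbb E\big[H(A(gt+1/u))-H(t)\big]=\mathcal AH(t)+o(1)\,t^p\,\mathbf 1_{t>t_0}+O(e^{-cN}),$$

where

$$\mathcal AH=\tfrac12s^2t^2H''-\gamma tH'.$$

For $t>t_0$, this is Taylor's formula on $\{1/2\le A\le2\}$, together with $N/u\to0$. The complementary event contributes $O(e^{-cN}t^p)$, by Cauchy–Schwarz. For $t\le t_0$, only the event $A>2$ contributes.

By (6), $\mathbb Eq_\infty^p<\infty$. Stationarity then says that the left side integrates to zero against $m_N$. Since $\pi_N\ge N^{-C}$, we obtain

$$\int\mathcal AH\,dm_N=o(1)\Big(1+\int_{t>t_0}t^p\,dm_N\Big).\tag{8}$$

First choose $H=0$ on $[0,1/2]$ and $H=t^p$ on $[1,\infty)$. On the latter interval, $\mathcal AH=-\frac12ps^2(\nu/2-p)t^p$. The mass $m_N(1/8,\infty)$ is bounded, so (8) gives

$$\int_{t\ge1}t^p\,dm_N\le C.$$

The measures $m_N$ are therefore bounded and tight on every $[t_0,\infty)$.

Now take $H$ compactly supported. By (8), every subsequential limit $m$ solves

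$$\tfrac12s^2(t^2m)''+\gamma(tm)'=0$$

as a distribution on $(0,\infty)$. The solutions are the linear combinations of $t^{-1}$ and $t^{-1-\nu/2}$. Finiteness of $m(1,\infty)$ excludes the first, and $m(1,\infty)=1$ fixes the second. This proves the limit in (7).

Finally, let $L\ge N\log^2N$. By (6) and Markov's inequality, $0\le q_\infty-q_L\le1$ outside a negligible event. Since $\pi_N\ge N^{-C}$, (7) transfers to $q_L$. ∎

## 4 The angles of the last layer

### 4.1 Two competing effects

Fix inputs $x\ne x'$ and put $r=|x-x'|$. Primes denote quantities evaluated at $x'$. Hats denote normalized vectors, with an arbitrary choice for the zero vector. Define

$$d_\ell=|\hat a_\ell-\hat a'_\ell|^2,\qquad\delta_\ell=|\hat z_\ell-\hat z'_\ell|^2.$$

*The input connections separate the representations.* Write $\hat z_\ell=(\cos\omega_\ell\,\hat a_\ell,\ \sin\omega_\ell\,x)$, where $\omega_\ell\in(0,\pi/2]$ and $\sin^2\omega_\ell=1/(1+gq_\ell)$. Taking a scalar product gives

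$$\delta_\ell=\cos\omega_\ell\cos\omega_\ell'\;d_\ell+\sin\omega_\ell\sin\omega'_\ell\;r^2+2-2\cos(\omega_\ell-\omega_\ell').\tag{9}$$

*The kink brings them together.* Let $\xi,\xi'$ be jointly Gaussian, each standard, with correlation $\cos\theta=1-\delta/2$. The classical formula $\mathbb E|\xi\xi'|=\frac2\pi\big(\sin\theta+(\frac\pi2-\theta)\cos\theta\big)$ yields

$$\mathbb E\big(\sigma(\xi)-\sigma(\xi')\big)^2=\delta-\psi(\delta),\qquad\psi(\delta)=\frac{4c_2^2}\pi(\sin\theta-\theta\cos\theta).\tag{10}$$

The function $\psi$ is increasing, and $\psi(\delta)\sim b\delta^{3/2}$ as $\delta\to0$. In particular, $\psi(\delta)\ge c\delta^{3/2}$ on $[0,4]$. The odd and even parts of $\sigma$ are orthogonal, so we also have $\delta-\psi(\delta)\ge c_1^2\delta$.

Each layer thus adds about $r^2/q$ to $\delta$ and removes about $b\delta^{3/2}$. The next theorem shows that these two effects balance.

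### 4.2 The two-thirds law

**Theorem 4.1.** Suppose $\liminf L/N>0$, and fix $\epsilon\in(0,1)$. Outside a negligible event, $q_L\ge\sqrt N$ and $q_L'=(1+o(1))q_L$. If in addition $q_L\le N^{3-\epsilon}$, then

$$|\hat a_L(x)-\hat a_L(x')|^2=(1+o(1))\,\frac{|x-x'|^{4/3}}{(b\,q_L)^{2/3}}.\tag{11}$$

The $o(1)$ terms are bounded by deterministic sequences.

**Details: proof of Theorem 4.1.** Put $\eta=N^{-1/2}\log N$ and $T=\lfloor\log^2N\rfloor$. Let $\mathcal I$ be the set of the last $\min(L,TN)$ layers.

*Step 1: regular layers.* Given the earlier layers, the normalized preactivations $(\xi_i,\xi_i')$ of layer $\ell$ are i.i.d. pairs as in (10), with $\delta=\delta_{\ell-1}>0$. Define

$$V_\ell=\frac{N^{-1}\sum_i(\sigma(\xi_i)-\sigma(\xi'_i))^2}{\delta_{\ell-1}-\psi(\delta_{\ell-1})}.$$

Since $\sigma$ is Lipschitz, both $\sigma(\xi)$ and $(\sigma(\xi)-\sigma(\xi'))/\sqrt\delta$ have bounded sub-Gaussian norms. Therefore (3) applies conditionally to each of

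$$A_\ell-1,\qquad A_\ell'-1,\qquad V_\ell-1,\qquad (A_\ell-A'_\ell)/\sqrt{\delta_{\ell-1}}.$$

Call the layer *regular* if all four are at most $\eta$ in absolute value. Outside a negligible event, every layer of $\mathcal I$ is regular.

On a regular layer, the identity $|w-w'|^2=(|w|-|w'|)^2+|w||w'|\,|\hat w-\hat w'|^2$ gives

$$d_\ell=\big(\delta_{\ell-1}-\psi(\delta_{\ell-1})\big)\,\frac{V_\ell}{\sqrt{A_\ell A'_\ell}}\,\big(1+O(\eta^2)\big).\tag{12}$$

*Step 2: short products.* Let $n_1=\lceil N^{1-\epsilon/8}\rceil$, and let $X$ stand for $A$, $A'$ or $V$. Consider any interval within the last $n_1$ layers. Iterating the conditional exponential bound in (3) shows that

$$\Big|\sum(X_\ell-1)\Big|\le\eta\sqrt{n_1}$$

on this interval, except with probability $2e^{-c\log^2N}$.

On regular layers, $\log X_\ell=X_\ell-1+O(\eta^2)$, and $n_1\eta^2\to0$. Take a union bound over the intervals. Outside a negligible event, all the corresponding products $\prod X_\ell$ equal $1+o(1)$. In particular, (5) gives $q_L,q_L'\ge n_1/2\ge\sqrt N$.

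*Step 3: the norms synchronize.* On a regular layer, $q_\ell\ge(1-2\eta)(q_{\ell-1}+1)$. At the $j$-th layer of $\mathcal I$, this implies $q_\ell,q'_\ell\ge c\min(j,1/\eta)$. Equations (9) and (12) then give

$$\delta_\ell\le\delta_{\ell-1}-c\,\delta_{\ell-1}^{3/2}+C\eta+C/j.$$

Summing yields $\sum_{\mathcal I}\delta_{\ell-1}^{3/2}\le C\sqrt N\log^3N$. By Hölder's inequality,

$$\sum_{\ell\in\mathcal I}\delta_{\ell-1}\le N^{3/4}\tag{13}$$

for large $N$, whenever all layers of $\mathcal I$ are regular.

Let $Y_\ell=\log(A_\ell/A'_\ell)$ on regular layers, and $Y_\ell=0$ otherwise. Exchanging $\xi$ and $\xi'$ preserves both the conditional law and regularity. Hence the $Y_\ell$ are martingale differences, with $|Y_\ell|\le2\eta\sqrt{\delta_{\ell-1}}$.

It follows that $\exp\big(\theta\sum Y_\ell-2\theta^2\eta^2\sum\delta_{\ell-1}\big)$ is a supermartingale for every $\theta$. By the maximal inequality, the probability that (13) holds and some partial sum of the $Y_\ell$ exceeds $N^{-1/10}$ in absolute value is at most

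$$2\exp\big(-N^{1/20}/(8\log^2N)\big).$$

Outside a negligible event, we conclude that $\Pi'_k/\Pi_k=1+o(1)$ for all $k\le|\mathcal I|$. By (6), the remaining terms of (5) sum to at most $1$ for both inputs, again outside a negligible event. Thus $q_L'=(1+o(1))q_L$.

*Step 4: the angles relax.* The rest of the argument is deterministic. Write $q=q_L$, assume $q\le N^{3-\epsilon}$, and put $n=\lceil N^{1-\epsilon/4}\rceil$. Then

$$q^{1/3}\log q=o(n),\qquad n=o(q).$$

We have $q_L=\Pi_kq_{L-k}+g^{-1}\sum_{j\le k}\Pi_j$. By Steps 2 and 3, both $q_\ell$ and $q'_\ell$ equal $(1+o(1))q$ throughout the last $n$ layers. So $\omega_\ell$ and $\omega_\ell'$ equal $(1+o(1))q^{-1/2}$. Equations (9) and (12) become

$$\delta_\ell=\rho_\ell\big(\delta_{\ell-1}-\psi(\delta_{\ell-1})\big)+(1+o(1))\frac{r^2}q,\qquad\rho_\ell=\frac{V_\ell}{\sqrt{A_\ell A'_\ell}}\big(1+O(\eta^2+1/q)\big).$$

By Step 2, the products $R_\ell=\prod_{L-n<j\le\ell}\rho_j$ equal $1+o(1)$. The variables $\Delta_\ell=\delta_\ell/R_\ell$ therefore satisfy

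$$\Delta_{\ell+1}=\Delta_\ell-(1+o(1))\,\psi(\delta_\ell)+(1+o(1))\frac{r^2}q,\qquad\delta_\ell=(1+o(1))\Delta_\ell.$$

Let $\delta_*=(r^2/(bq))^{2/3}$, and fix $h\in(0,1/2)$. For large $N$, the properties of $\psi$ imply the following.

- If $\Delta_\ell\ge(1+h)\delta_*$, then $\psi(\delta_\ell)\ge(1+h)r^2/q$. Hence $\Delta_{\ell+1}\le(1-cq^{-1/3})\Delta_\ell$.
- If $\Delta_\ell\le(1-h)\delta_*$, then $\Delta_{\ell+1}\ge\Delta_\ell+c/q$.
- If $\Delta_\ell\le2\delta_*$, then $|\Delta_{\ell+1}-\Delta_\ell|\le C/q=o(\delta_*)$.

The initial value is at most $4$. The sequence therefore enters $[(1-2h)\delta_*,(1+2h)\delta_*]$ within $O(q^{1/3}\log q)=o(n)$ steps, and stays there.

Since $h$ is arbitrary, $\delta_L=(1+o(1))\delta_*$. By (9), the same holds for $d_L$. ∎

## 5 Bayesian inference at large depth

### 5.1 Partition function

Consider the kernel

$$\mathcal K(x,x')=\tfrac12\big(|x-x^1|^{4/3}+|x'-x^1|^{4/3}-|x-x'|^{4/3}\big).$$

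It is the covariance of the fractional Brownian field of Hurst index $2/3$, pinned to zero at $x^1$. By Schoenberg's theorem [Sch37], it is strictly positive definite on any finite set of distinct points other than $x^1$.

For indices $\mu,\mu'\in\{2,\dots,P\}$, put $K_{\mu\mu'}=\mathcal K(x^\mu,x^{\mu'})$, $k_\mu(x)=\mathcal K(x,x^\mu)$ and $\bar y_\mu=y^\mu-y^1$. Define

$$\hat f(x)=y^1+k(x)^\top K^{-1}\bar y,\qquad \hat{\mathcal K}(x,x')=\mathcal K(x,x')-k(x)^\top K^{-1}k(x'),$$

$$\Gamma=\bar y^\top K^{-1}\bar y>0.$$

The function $\hat f$ is the spline that interpolates the data. It has the form $\mathrm{const}+\sum_\mu\alpha_\mu|x-x^\mu|^{4/3}$, with $\sum_\mu\alpha_\mu=0$. As a Schur complement, $\hat{\mathcal K}$ is strictly positive definite away from the training inputs.

The order parameter and its weight are

$$S_N=\frac{q_L(x^1)^{1/3}}{b^{2/3}\lambda_L},\qquad w(S)=S^{-(P+2)/2}e^{-\Gamma/(2S)},\qquad w(0)=0.$$

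Let $\varphi$ be a bounded continuous function of finitely many values of $f$. Write $\Phi(S)$ for its mean under $\mathcal{GP}(\hat f,S\hat{\mathcal K})$.

**Proposition 5.1.** Assume (2), $\liminf L/N>0$, and $1\ll\lambda_L\le N^\kappa$ for some $\kappa<1$. For every fixed $k>0$,

$$\lambda_L\,\mathbb E[\varphi\Lambda]=c_0\,\mathbb E\big[w(S_N)\Phi(S_N)\big]+o\big(\mathbb E\min(1,S_N^k)\big)+O(N^{-k}),\tag{14}$$

where $c_0=(2\pi)^{-P/2}b^{-1}(\det K)^{-1/2}$. All expectations are under the prior.

**Details: proof of Proposition 5.1.** List the training inputs, followed by the other inputs used by $\varphi$. Write $f_j$, $a_j$, $q_j$ and $d_{ij}$ for the corresponding last-layer quantities. Let $Z$ be the conditional mean of $\varphi\Lambda$ given the hidden weights, and abbreviate $S=S_N$.

Since $\lambda_L|Z|\le CN\beta^{P/2}$, negligible events contribute $O(N^{-k})$. Fix $0<\epsilon<\min(1,3-3\kappa)$. We may assume that the conclusions of Theorem 4.1, with parameter $\epsilon/2$, hold for every pair of inputs.

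Conditionally, $f_1$ is centered Gaussian with variance $q_1/\lambda_L=b^2\lambda_L^2S^3$. Its density $p_1$ satisfies

$$\lambda_L\,p_1\le(2\pi)^{-1/2}b^{-1}S^{-3/2}.\tag{15}$$

*Very large norms.* If $q_1>N^{3-\epsilon}$, then $S\ge N^c$. Bound $P-1$ factors of $\Lambda$ by their maxima and integrate the first. By (15) and (2),

$$\lambda_L|Z|\le C\beta^{(P-1)/2}S^{-3/2}=o(1).$$

In this case $w(S)=o(1)$ as well.

*The remaining norms.* Suppose $q_1\le N^{3-\epsilon}$. Gaussian regression gives $f_j=m_jf_1+G_j$, with $G$ independent of $f_1$. By Theorem 4.1, $m_j=a_j\cdot a_1/q_1=1+o(1)$, and

$$\operatorname{Cov}(G_i,G_j)=\frac{\sqrt{q_iq_j}}{2\lambda_L}\Big(d_{1i}+d_{1j}-d_{ij}-\tfrac12d_{1i}d_{1j}\Big)=S\big(\mathcal K(x^i,x^j)+o(1)\big).\tag{16}$$

Introduce independent noises $e_\mu\sim\mathcal N(0,1/\beta)$. For $2\le\mu\le P$, set

$$O_\mu=G_\mu+e_\mu-m_\mu e_1,\qquad\tilde y_\mu=y^\mu-m_\mu y^1=\bar y_\mu+o(1).$$

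Let $p_O$ be the density of $O$. Substituting $f_1=y^1-e_1$ gives the exact identity

$$Z=p_O(\tilde y)\;\mathbb E\Big[p_1(y^1-e_1)\,\varphi\big(m(y^1-e_1)+G\big)\,\Big|\,O=\tilde y\Big].\tag{17}$$

By (16), the covariance of $O$ has all its eigenvalues between $c(S+1/\beta)$ and $C(S+1/\beta)$. Since $\bar y\ne0$, (15) and (17) imply

$$\lambda_L|Z|\le C\,S^{-3/2}\exp\Big(-\frac c{S+1/\beta}\Big).\tag{18}$$

Fix a small $S_0>0$ and distinguish three ranges.

1. Suppose $S_0\le S\le1/S_0$. The covariance of $O$ is $SK+o(1)$. Given $O=\tilde y$, the noise $e_1$ tends to zero, and $y^1+G$ has mean $\hat f+o(1)$ and covariance $S\hat{\mathcal K}+o(1)$. Since $\lambda_L\to\infty$, (15) is asymptotically an equality on bounded sets. So (17) gives $\lambda_LZ=c_0w(S)\Phi(S)+o(1)$, uniformly.

2. Suppose $S>1/S_0$. Both $\lambda_L|Z|$ and $w(S)$ are at most $CS_0^{3/2}$.

3. Suppose $S<S_0$. If $S\ge1/\beta$, the right side of (18) is at most $C_kS^{k+1}$. If $S<1/\beta$, it is at most $CN^{3/2}e^{-c\beta/2}$, because $q_1\ge1$ implies $S\ge c/N$. By (2), this is $O(N^{-k})$. In both cases $w(S)\le C_kS^{k+1}$.

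Altogether,

$$|\lambda_LZ-c_0w(S)\Phi(S)|\le\big(C_kS_0+o(1)\big)\min(1,S^k)+O(N^{-k}).$$

Taking expectations proves (14), since $S_0$ is arbitrary. ∎

### 5.2 The Student's t-process

**Theorem 5.2.** Consider the network (1) at a temperature satisfying (2). Convergence below is weak convergence of the finite-dimensional distributions.

**(a) Student regime.** Let $L\ge N\log^2N$ and $\lambda_L=N^\kappa$, with $1/3<\kappa<1$. Then the posterior of $f$ converges to

$$\boxed{\ \mathcal{TP}\big(P+2+3\nu,\ \hat f,\ \Gamma\hat{\mathcal K}\big).\ }$$

At He initialization, the number of degrees of freedom is $P+8$.

**(b) Crossover.** Let $L/N\to\tau\in(0,\infty]$ and $\lambda_L=\lambda N^{1/3}$, with $\lambda>0$ fixed. Then the posterior converges to a mixture of the processes $\mathcal{GP}(\hat f,S\hat{\mathcal K})$. The law of $S$ is that of $Q_\tau^{1/3}/(b^{2/3}\lambda)$, reweighted by $w(S)$.

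**(c) Role of depth.** Let $\lambda\to\infty$ in the limit law of (b). If $\tau=\infty$, this law converges to the process in (a). If $\tau<\infty$, it collapses onto the deterministic function $\hat f$.

**Details: proof of Theorem 5.2.** The posterior mean of $\varphi$ is $\mathbb E[\varphi\Lambda]/\mathbb E\Lambda$. The function $w\Phi$ is bounded and continuous, and it vanishes faster than any power at zero.

*(a)* Put $u=b^2\lambda_L^3$, so that $S_N^3=q_L/u$. The range of $\kappa$ ensures $N\ll u\le N^3$. By Lemma 3.2,

$$\mathbb P(S_N>S)/\pi_N\to S^{-3\nu/2},$$

and this ratio is at most $CS^{-C}$ for $S\le1$.

For large enough $k$, we therefore have $\mathbb E\min(1,S_N^k)=O(\pi_N)$ and $N^{-k}=o(\pi_N)$. The same bound makes the contribution of $S_N<S_0$ to $\mathbb E[w\Phi]/\pi_N$ at most $CS_0$. Dividing (14) by $\pi_N$ gives

$$\frac{\lambda_L}{\pi_N}\,\mathbb E[\varphi\Lambda]\longrightarrow\frac{3\nu c_0}2\int_0^\infty\Phi(S)\,S^{-\frac{P+2+3\nu}2-1}e^{-\Gamma/(2S)}\,dS.$$

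Now divide by the same limit for $\varphi=1$. The resulting density of $S$ is that of $\Gamma/\chi^2_{P+2+3\nu}$, which proves (a).

*(b)* By Lemma 3.1, $S_N$ converges in law to $Q_\tau^{1/3}/(b^{2/3}\lambda)$. The errors in (14) are $o(1)$, and the claim follows.

*(c)* If $\tau=\infty$, the reweighted density of $S$ is proportional to

$$S^{-\frac{P+2+3\nu}2-1}\exp\Big(-\frac\Gamma{2S}-\frac2{s^2b^2\lambda^3S^3}\Big).$$

Monotone convergence gives the result.

If $\tau<\infty$, the variable $F=\log Q_\tau$ is unbounded above. It is also $s\sqrt\tau$-Lipschitz in the Cameron–Martin norm. Let $\bar{\mathsf N}$ be the standard Gaussian tail function. The Gaussian isoperimetric inequality [Bor75] states that, for $h>0$,

$$\mathbb P(F>t)=\bar{\mathsf N}(z)\quad\Longrightarrow\quad\mathbb P(F>t+h)\le\bar{\mathsf N}\big(z+h/(s\sqrt\tau)\big).$$

So $\mathbb P(F>t+h)/\mathbb P(F>t)\to0$ as $t\to\infty$. Before reweighting, it follows that for every $S_0>0$,

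$$\mathbb P(S>S_0)=o\big(\mathbb P(S_0/2<S\le S_0)\big)\qquad(\lambda\to\infty).$$

The weight $w$ is bounded above, and it is bounded away from zero on $[S_0/2,S_0]$. Hence the reweighted probability of $S>S_0$ tends to zero. ∎

The proof explains the count $P+2+3\nu=(P-1)+3+3\nu$. The label differences contribute $P-1$. Fitting the common offset, whose prior variance is proportional to $S^3$, contributes $3$. The tail generated by depth contributes $3\nu$. Both factors of three come from the cubic term in (10).

### 5.3 Generalization error

For the limit process in (a), the error on a new example $(x^0,y^0)$ is

$$\langle\epsilon_{\rm g}(x^0,y^0)\rangle=\big(y^0-\hat f(x^0)\big)^2+\frac{\bar y^\top K^{-1}\bar y}{P+3\nu}\,\hat{\mathcal K}(x^0,x^0).$$

This has the structure proposed in [Ari25]: a kernel predictor, with a variance rescaled by one label-dependent number. That number is essentially the observable $y^\top K^{-1}y/P$ singled out in the thesis.

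There is also a difference. In the fixed-depth theory of [Ari25], the variance vanishes as the readout precision grows. Here it takes the same nonzero value throughout $1/3<\kappa<1$. The hidden norm compensates for the stronger regularization, and its power-law tail keeps no trace of the original scale.

## 6 Discussion and perspectives

Gaussian priors do suffice to produce a Student's t-process in a nonlinear network. Finite-width fluctuations, accumulated over a depth much larger than the width, play the role of the hyperprior. The balance between the kink and the input connections selects the kernel.

The result has four main limitations.

1. **Fixed training set.** We keep $P$ and $D$ fixed. Theorem 5.2 neither proves nor refutes the conjectures of [Ari25] for $P\propto N$.

2. **Architecture.** The process-level results need input connections and a weight variance within $O(1/N)$ of the critical value. For plain networks with biases, we prove only the one-point Student law.

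3. **Temperature.** The lower bound on $\beta$ in (2) stops the posterior from explaining the labels as noise. The upper bound is used to discard rare configurations. Exact interpolation at finite width is not covered.

4. **Mean-field scaling.** The endpoint $\kappa=1$ remains open. Extrapolating (11) gives angles of order $1/N$ there, so only $O(1)$ neurons per layer would separate two inputs. We expect a different limit in that case.
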